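# Counterexamples with One Strict Linear Inequality in Evenly Convex Fenchel Duality. A Characterization of Banach Spaces without $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fajardo gave an interior point condition and a closedness-type condition for strong Fenchel duality in evenly convex optimization. We determine the objective functions for which the first condition implies the second whenever the constraint is one strict linear inequality. In a Banach space containing no copy of $c_0$, a proper evenly convex function with closed bounded domain has this property if and only if all planar linear images of its domain are polygons. This equivalence fails in every Banach space containing $c_0$. If the closed bounded domain has interior points, a counterexample always exists unless the space is isomorphically polyhedral. Among separable Banach spaces this exception is exact.

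*Keywords:* Evenly convex function, Fenchel dual problem, regularity condition, polyhedral Banach space

*2020 Mathematics Subject Classification:* 90C25, 49N15, 46B20, 52A07

## 1. Introduction

Given a proper evenly convex function $f$ on a Fréchet space $X$ and an evenly convex set $A$ meeting $\operatorname{dom}f$, we study the problem

$$\begin{array}{lll}(P)&\text{Inf}&f(x)\\&\text{s.t.}&x\in A.\end{array}$$

Evenly convex (e-convex) sets, which go back to Fenchel [11], are the intersections of open halfspaces. A function is e-convex when its epigraph is. The conjugation of Martínez-Legaz and Vicente-Pérez [19] yields a dual problem for $(P)$, introduced in [9]. Fajardo [5] proved that each of the following conditions ensures strong duality (see Section 2 for the notation):

$(C4_F)$ $\ \operatorname{cone}(\operatorname{dom}f-A)$ is a closed linear subspace of $X$.

$(C5_F)$ $\ \operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ is e′-convex.

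Conditions of the second kind were later used for Lagrange duality [8], stable duality [10], and converse and total duality [7]; see also the monograph [6].

For lower semicontinuous convex data on a Banach space, the interior point condition implies the classical closedness condition [1]. The comparison in [5] ends with the assertion that $(C4_F)$ does not imply $(C5_F)$. This assertion is true, although the example given for it must be replaced (Remark 5.3). To our knowledge, the failure of this implication has only been illustrated by individual examples. We ask how much of it can be saved by restricting $f$, when $A$ is the simplest nonclosed e-convex set, an open halfspace.

Call $(f,A)$ a *counterexample* if $(C4_F)$ holds and $(C5_F)$ fails. Call a convex set *polygonal* if all its continuous linear images in $\mathbb R^2$ are polygons. We prove the following for Banach spaces.

- $X$ contains no copy of $c_0$ if and only if every $f$ with closed, bounded, nonpolygonal domain forms a counterexample with some open halfspace. A function with polygonal domain never does (Theorem 6.1).
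- If $X$ is not isomorphically polyhedral, then every $f$ whose domain is closed, bounded and has interior points forms a counterexample with some open halfspace. The converse holds for separable $X$ (Theorem 6.2).

So in $\ell_p$, $L_p[0,1]$ or $C[0,1]$, no further assumption on an objective of the latter kind can restore the implication. On the positive side, if $f$ forms no counterexample with an open halfspace, then it forms none with the intersection of an open convex set and a polyhedron.

The proofs rely on theorems of James [16], Bishop and Phelps [2], Klee [17] and Fonf [12]. The closest geometric work we know is that of Godefroy and Indumathi [15], who pass from a polyhedrality assumption on a norm to local properties of the dual norm at norm attaining functionals. Our main step goes in the opposite direction, and covers sets without interior points.

Section 2 collects the results we quote. Section 3 introduces an exact penalty property of convex sets, whose geometric consequences are derived in Section 4. Section 5 shows that this property governs the passage from $(C4_F)$ to $(C5_F)$. Section 6 contains the main theorems, and examples that delimit them.

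## 2. Preliminaries

All spaces are real, and $X$ is always a Fréchet space. We write $\operatorname{Aff}(X)$ for the space of continuous affine functions on $X$, and $\delta_D$ and $\sigma_D$ for the indicator and support functions of $D$. A *polyhedron* is a finite intersection of closed halfspaces, $X$ itself included. A *polytope* is the convex hull of a nonempty finite set, and a *polygon* is a polytope in a plane.

A *face* of a convex set $D$ will always mean a nonempty set $D\cap\{\ell=0\}$, where $\ell\in\operatorname{Aff}(X)$ is nonnegative on $D$. Thus faces are exposed, and $D$ is one of them. A convex set is *relatively solid* if it has interior points relative to its closed affine hull. Singletons are relatively solid.

Put $W=X^*\times X^*\times\mathbb R$. With the conventions of [5], the $c$-conjugate of a proper function $G$ is expressed through its Fenchel conjugate by

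$$G^c(x^*,y^*,\alpha)=\begin{cases}G^*(x^*)&\text{if }y^*<\alpha\text{ on }\operatorname{dom}G,\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

The e′-convex subsets of $W\times\mathbb R$ are the epigraphs of $c$-conjugates. The perturbation function of $(P)$ is $\Phi(x,u)=f(x+u)+\delta_A(x)$. The projection in $(C5_F)$ deletes the dual variables paired with $u$.

**Proposition 2.1** ([5, Th. 2.5, Lemma 5.1, Props. 4.5, 5.4 and 6.1]). *The function $f$ has a continuous affine minorant, and $\Phi$ is proper and e-convex. Moreover:*

*(i) For all values of the arguments,*
$$\Phi(\cdot,0)^c(x^*,y^*,\alpha)\le\Phi^c((x^*,u^*),(y^*,v^*),\alpha).$$
*Condition $(C5_F)$ holds if and only if, for each $(x^*,y^*,\alpha)\in W$, some $u^*,v^*\in X^*$ give equality.*

*(ii) Under $(C4_F)$, whenever $\Phi(\cdot,0)^*(x^*)$ is finite, it equals $\Phi^*(x^*,u^*)$ for some $u^*\in X^*$.*

Part (ii) is [5, Prop. 4.5] applied to the e-convex function $\Phi(x,u)-x^*(x)$ and read through (1).

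A Banach space is *polyhedral* if the unit ball of each finite dimensional subspace is a polytope. It is *isomorphically polyhedral* if it is polyhedral under an equivalent norm.

**Theorem 2.2.**

*(i) (James [16]) A nonempty closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

*(ii) (Bishop–Phelps [2]) The support points of a closed convex subset of a Banach space are dense in its boundary.*

*(iii) (Klee [17]) A finite dimensional compact polygonal set is a polytope. Dually, a finite dimensional unit ball is a polytope if its two dimensional central sections are polygons.*

*(iv) (Fonf [12], see also [13, Sect. 6]) Every infinite dimensional polyhedral Banach space contains an isomorphic copy of $c_0$. On a separable polyhedral Banach space there are functionals $g_n$, $n\ge1$, with $\|x\|=\max_n g_n(x)$ for all $x$.*

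**Lemma 2.3.** *Let $K$ be a nonempty weakly compact convex set. Suppose that, for all $g,h\in X^*$, the function $t\mapsto\sigma_K(g+th)$ is affine on $[0,\varepsilon]$ for some $\varepsilon>0$. Then $K$ is polygonal.*

**Proof.** Let $T:X\to\mathbb R^2$ be continuous and linear. Along each side of the square $[-1,1]^2$, the function $\sigma_{T(K)}$ is affine on small one-sided neighbourhoods of every point. By compactness, it is linear on each of finitely many sectors covering the plane. The compact convex set $T(K)$ is therefore defined by the finitely many inequalities corresponding to the edges of these sectors. □

## 3. Convex sets with the exact penalty property

**Definition 3.1.** A nonempty convex set $D\subset X$ has the *exact penalty property* (EP) if the following holds. Whenever $\ell,h\in\operatorname{Aff}(X)$, $\ell\ge0$ on $D$, the set $F=D\cap\{\ell=0\}$ is nonempty and $h\ge0$ on $F$, there is $\kappa>0$ such that

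$$h+\kappa\ell\ge0\quad\text{on }D.$$

Any larger $\kappa$ then works too. The property is invariant under translations and isomorphisms. By the Hahn–Banach theorem, it is unchanged if $X$ is replaced by a closed subspace containing $D$.

**Lemma 3.2.** *Let $D$ have (EP), and let $a,h\in\operatorname{Aff}(X)$.*

*(i) Every face $F$ of $D$ has (EP), and the faces of $F$ are faces of $D$.*

*(ii) If $D\cap\{a=0\}$ is nonempty and $h\ge0$ on it, then $h-\nu a\ge0$ on $D$ for some $\nu\in\mathbb R$.*

*(iii) If $D\cap\{a\ge0\}$ is nonempty and $h\ge0$ on it, then $h-\nu a\ge0$ on $D$ for some $\nu\ge0$.*

**Proof.** (i) Let $\ell$ define $F$, and let $F'=F\cap\{m=0\}$ be a face of $F$, with $m\ge0$ on $F$. Choose $\kappa$ with $m+\kappa\ell\ge0$ on $D$. Then $m'=m+(\kappa+1)\ell$ is nonnegative on $D$ and vanishes there exactly on $F'$, so $F'$ is a face of $D$. If $h\ge0$ on $F'$, then $h+\kappa'm'\ge0$ on $D$ for some $\kappa'>0$. Hence $h+\kappa'm\ge0$ on $F$.

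(ii) If $a\ge0$ on $D$ or $a\le0$ on $D$, apply (EP). Otherwise take any $x,z\in D$ with $a(x)>0>a(z)$. Evaluating $h$ at the zero of $a$ in $[x,z]$ gives $h(z)/a(z)\le h(x)/a(x)$. Therefore
$$\nu=\inf\{h(x)/a(x)\mid x\in D,\ a(x)>0\}$$
is finite and has the required property.

(iii) If $a$ takes both signs on $D$, the number $\nu$ just defined is nonnegative. If $a\ge0$ on $D$, take $\nu=0$. If $a\le0$ on $D$, apply (EP) with $\ell=-a$. □

Statement (iii) clearly implies (EP). Thus (EP) says that every linear program over $D$ with one affine inequality constraint and finite value has a Lagrange multiplier, with or without a Slater point.

**Lemma 3.3.** *Let $D$ have (EP), and let $P$ be a polyhedron meeting $D$. Then $D\cap P$ has (EP). Moreover, every $\ell\in\operatorname{Aff}(X)$ that is nonnegative on $D\cap P$ can be written as $\ell_1+\ell_2$, where $\ell_1,\ell_2\in\operatorname{Aff}(X)$, $\ell_1\ge0$ on $D$ and $\ell_2\ge0$ on $P$. If $\ell>0$ on $D\cap P$, one can take $\ell_1>0$ on $D$.*

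**Proof.** By induction it suffices to treat $P=\{a\ge0\}$. Lemma 3.2(iii) gives $\ell=\ell_1+\mu a$, with $\mu\ge0$ and $\ell_1\ge0$ on $D$. Put $F=D\cap\{\ell_1=0\}$.

Suppose that $\ell>0$ on $D\cap P$. If $F=\emptyset$, then $\ell_1>0$ on $D$ already. Otherwise $a$ has no zero on $F$, so it has a constant sign $\varepsilon\in\{-1,1\}$ there. If $\varepsilon=1$, then $\mu>0$. By (EP), $\varepsilon a+\kappa\ell_1>0$ on $D$ for all large $\kappa$. For large $\kappa$, the required decomposition is
$$\ell=(\ell_1+\varepsilon a/\kappa)+(\mu-\varepsilon/\kappa)a.$$

To prove (EP), suppose instead that $F'=D\cap P\cap\{\ell=0\}$ is nonempty and that $h\ge0$ on $F'$. We have $F'=F\cap\{a\ge0\}$ if $\mu=0$, and $F'=F\cap\{a=0\}$ if $\mu>0$. Lemma 3.2 gives $\nu$ with $h-\nu a\ge0$ on $F$, where $\nu\ge0$ if $\mu=0$. For large $\kappa$, both summands in
$$h+\kappa\ell=(h-\nu a+\kappa\ell_1)+(\nu+\kappa\mu)a$$
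are nonnegative on $D\cap P$. □

We now give two families of sets with (EP).

**Proposition 3.4.** *Every polygonal set has (EP).*

**Proof.** Take $\ell,h$ as in Definition 3.1. The image of $D$ under $(\ell,h)$ is a polygon, each of whose vertices $(s,t)$ satisfies either $s>0$, or $s=0$ and $t\ge0$. For large $\kappa$ we have $t+\kappa s\ge0$ at every vertex. □

The hypothesis of the next proposition is a form of the polyhedrality condition of Gleit and McGuigan [14], and the conclusion is close to results in [15]. The proof shows that the minima are weak sharp in the sense of [3], using a convex combination as in Robinson [21].

**Proposition 3.5.** *Let $X$ be a Banach space and $(g_i)_{i\in I}$ a bounded family in $X^*$. Suppose that $D=\{x\mid g_i(x)\le1,\ i\in I\}$ is bounded, and that for each $x\in D$ there is $\delta>0$ such that $\{i\mid g_i(x)>1-\delta\}$ is finite. Then $D$ has (EP). In particular, the closed unit ball of $c_0$ has (EP).*

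**Proof.** Let $\ell,h,F$ be as in Definition 3.1. Choose $x_0\in F$ whose finite active set $J=\{i\mid g_i(x_0)=1\}$ has least cardinality, and put
$$M=\{x\mid g_i(x)=1,\ i\in J\},\qquad P=\{x\mid g_i(x)\le1,\ i\in J\}.$$
Taking midpoints with $x_0$ shows that $F\subset M$.

There is $\delta>0$ with $g_i(x_0)\le1-\delta$ for all $i\notin J$. Hence $D$ coincides near $x_0$ with $P$, which is a cone with vertex $x_0$. It follows that $\ell\ge0$ on $P$ and $P\cap\{\ell=0\}=M$.

The quotient $X/(M-x_0)$ is finite dimensional. Compactness of its unit sphere gives $c>0$ such that every $x\in D$ admits $x'\in M$ with $\|x-x'\|\le r:=c\,\ell(x)$. Set
$$L=\sup_i\|g_i\|,\qquad t=\frac{Lr}{\delta+Lr},\qquad x''=(1-t)x'+tx_0.$$
Then $x''\in M$. For $i\notin J$ we have $g_i(x'')\le(1-t)(1+Lr)+t(1-\delta)=1$. So $x''\in F$, and
$$\|x-x''\|\le c\,(1+L\delta^{-1}\operatorname{diam}D)\,\ell(x).$$
Since $h$ is Lipschitz and $h(x'')\ge0$, (EP) follows. For the ball of $c_0$, use the coordinate functionals and their negatives. □

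## 4. The structure of these sets in Banach spaces

In this section $X$ is a Banach space and $D\subset X$ is a convex set with (EP).

Given a face $F=D\cap\{\ell=0\}$ different from $D$, we translate so that $0\in F$, which makes $\ell$ linear. We then write
$$Y=\operatorname{cl}\operatorname{span}F,\qquad B=\{x/\ell(x)\mid x\in D\setminus F\},\qquad K=\operatorname{cl}\pi(B),\tag{2}$$
where $\pi:X\to X/Y$ is the quotient map. The set $B=\operatorname{cone}D\cap\{\ell=1\}$ is convex.

**Lemma 4.1.** *Every $g\in Y^\perp$ attains its supremum on $B$, and $K$ is weakly compact and polygonal.*

**Proof.** Since $g$ vanishes on $F$, (EP) gives $g\le\kappa\ell$ on $D$ for some $\kappa$. So $s=\sigma_B(g)$ is finite. The functional $m=s\ell-g$ is nonnegative on $D$ and defines a face $F'\supset F$.

If $F'=F$, then (EP) gives $\kappa'm\ge\ell$ on $D$ for some $\kappa'>0$. This means $g\le s-1/\kappa'$ on $B$, which is impossible. Hence $B'=B\cap\{g=s\}$ is nonempty. As $(X/Y)^*=Y^\perp$, the uniform boundedness principle and James' theorem show that $K$ is weakly compact.

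Now let $h\in Y^\perp$ and $s'=\sigma_{B'}(h)$. Then $s'\ell-h\ge0$ on $F'$. By (EP), $m+t(s'\ell-h)\ge0$ on $D$ for all small $t\ge0$. Thus $\sigma_B(g+th)\le s+ts'$, and the points of $B'$ give the reverse inequality. Lemma 2.3 applies. □

**Lemma 4.2.** *No infinite strictly decreasing sequence of faces of $D$ has a common point.*

**Proof.** Suppose that $F_n=D\cap\{\ell_n=0\}$ is such a sequence, with $\ell_n\ge0$ on $D$. We may assume that $0$ is a common point and that $\|\ell_n\|\le1$. Put
$$\ell=\sum_n4^{-n}\ell_n,\qquad h=\sum_n2^{-n}\ell_n.$$
Both functionals define the face $\bigcap_nF_n$, so (EP) gives $h\le\kappa\ell$ on $D$. At a point $x\in F_n\setminus F_{n+1}$ the first $n$ terms of both series vanish, and therefore $h(x)\ge2^n\ell(x)>0$. This is a contradiction once $2^n>\kappa$. □

**Lemma 4.3.** *If $D$ is closed, it has a relatively solid face.*

**Proof.** Suppose not. Start with $F_0=D$ and any $x_0\in D$. Given a face $F_n$ and $x_n\in F_n$, the point $x_n$ is a boundary point of $F_n$ in its closed affine hull. The Bishop–Phelps theorem in that hull gives a face $F_{n+1}\subsetneq F_n$ of $F_n$ and a point $x_{n+1}\in F_{n+1}$ with $\|x_{n+1}-x_n\|\le2^{-n}$.

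By Lemma 3.2(i), each $F_n$ is a face of $D$. These faces are closed, so they all contain $\lim x_n$. This contradicts Lemma 4.2. □

**Lemma 4.4.** *Suppose that $\operatorname{int}D\neq\emptyset$. Then, in (2), $X/Y$ is finite dimensional and $\pi(B)$ is a polytope.*

**Proof.** Regard $\ell$ as a functional on $X/Y$, and let $Z$ be its kernel. Since $\pi$ is open, $K$ has interior points relative to the hyperplane $\{\ell=1\}$. By Lemma 4.1, $K-K$ is therefore the unit ball of an equivalent norm on $Z$, and it is weakly compact and polygonal.

Weak compactness makes $Z$ reflexive. The restriction of the dual norm to any plane is the support function of a polygon, so $Z^*$ is polyhedral by Theorem 2.2(iii). Being reflexive, $Z^*$ does not contain $c_0$, and Theorem 2.2(iv) shows that it is finite dimensional.

Theorem 2.2(iii) now shows that $K$ is a polytope. Each vertex is the unique maximizer on $K$ of some functional, so it belongs to $\pi(B)$ by Lemma 4.1. Hence $\pi(B)=K$. □

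We call $D$ *locally polyhedral* if it coincides with a polyhedron in a neighbourhood of each of its points.

**Theorem 4.5.** *A closed convex set $D$ with (EP) and nonempty interior is locally polyhedral. If $D$ is also bounded, then $X$ is isomorphically polyhedral.*

**Proof.** We first show that every face $F$ is relatively solid. By Lemmas 3.2(i) and 4.3, $F$ contains a relatively solid face $F_1$ of $D$. Place the origin in the relative interior of $F_1$. The subspace $Y_1=\operatorname{span}F_1$ is closed, and it has finite codimension by Lemma 4.4. Choose $z_1,\dots,z_p\in F$ forming a basis of $\operatorname{span}F$ modulo $Y_1$. Then $\operatorname{span}F$ is closed, and $\operatorname{conv}(F_1\cup\{z_1,\dots,z_p\})\subset F$ has interior points in it.

Now fix any point of $D$ and translate it to $0$. By Lemma 4.2 there is a minimal face $F$ containing $0$. The origin is a relative interior point of $F$, since otherwise a supporting hyperplane would produce a smaller face containing it. If $F=D$, then $D$ coincides with $X$ near $0$.

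If $F\ne D$, use the notation (2). Lemma 4.4 gives $d_1,\dots,d_k\in D\setminus F$ whose images under $\pi$ generate a convex cone $C$ containing $\pi(D)$. The set $P=\pi^{-1}(C)$ is a polyhedron containing $D$. Every $w\in P$ can be written as
$$w=\sum_jt_jd_j+y,\qquad t_j\ge0,\quad y\in Y.$$
Here $\ell(w)=\sum_jt_j\ell(d_j)$ and all $\ell(d_j)$ are positive. Hence $t=\sum_jt_j$ and $\|y\|$ are bounded by a constant times $\|w\|$. For small $w$ we get $t<1$ and $y/(1-t)\in F$, so $w\in D$ by convexity. Thus $D$ coincides with $P$ near $0$.

Finally, let $D$ be bounded and translate so that $0\in\operatorname{int}D$. Then $D\cap(-D)$ is the unit ball of an equivalent norm. Its finite dimensional sections are compact and locally polyhedral. They therefore have finitely many extreme points, and are polytopes. □

The next dichotomy needs no interior points.

**Theorem 4.6.** *Let $D$ be a closed bounded convex set with (EP). Exactly one of the following holds:*

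*(i) $D$ is weakly compact and polygonal.*

*(ii) $D$ contains a translate of a ball of a subspace isomorphic to $c_0$.*

**Proof.** The alternatives exclude each other because $c_0$ is not reflexive. By Lemma 4.3, $D$ has a relatively solid face $F$.

If $F$ is infinite dimensional, apply Theorem 4.5 to $F$ in its closed affine hull. The subspace parallel to that hull is isomorphically polyhedral, so it contains $c_0$ by Theorem 2.2(iv). This gives (ii).

If $F$ is finite dimensional, it is compact and has an exposed point. After a translation, $\{0\}$ is a face of $D$, by Lemma 3.2(i). We may assume that $D\neq\{0\}$ and apply (2) to this face, so that $Y=\{0\}$. Then
$$D\subset\{tb\mid 0\le t\le\textstyle\sup_D\ell,\ b\in K\}.$$
The set on the right is weakly compact by Lemma 4.1, and hence so is $D$.

Let $g,h\in X^*$. The function $\sigma_D(g)-g$ now defines a face $F'$. Applying (EP) to it and to $\sigma_{F'}(h)-h$ gives
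$$\sigma_D(g+th)\le\sigma_D(g)+t\sigma_{F'}(h)$$
for small $t\ge0$. The points of $F'$ give the reverse inequality. By Lemma 2.3, $D$ is polygonal. □

## 5. The closedness-type condition under strict constraints

We return to $(P)$ in a Fréchet space and write $D=\operatorname{dom}f$. We say that $\ell\in\operatorname{Aff}(X)$ *splits* if $\ell=\ell_1+\ell_2$ for some $\ell_1,\ell_2\in\operatorname{Aff}(X)$ with
$$\ell_1\ge0\text{ on }D,\qquad\ell_2\ge0\text{ on }A,$$
where at least one of the two inequalities is strict on the whole of its set.

**Lemma 5.1.** *Assume $(C4_F)$. Then $(C5_F)$ holds if and only if every $\ell\in\operatorname{Aff}(X)$ that is positive on $D\cap A$ splits.*

**Proof.** The function $\ell=\alpha-y^*$ splits if and only if there is $v^*\in X^*$ with
$$v^*(z)+(y^*-v^*)(x)<\alpha\qquad\text{for all }z\in D,\ x\in A.\tag{3}$$
Indeed, given a splitting, let $-v^*$ be the linear part of $\ell_1$. Given (3), put $\ell_1=\sigma_D(v^*)-v^*$ and $\ell_2=\ell-\ell_1$. These functions are nonnegative on $D$ and $A$ respectively, and (3) prevents both from having a zero there.

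By (1), $\Phi^c((x^*,u^*),(y^*,v^*),\alpha)$ equals $\Phi^*(x^*,u^*)$ if (3) holds, and $+\infty$ otherwise.

Assume $(C5_F)$, and let $\alpha-y^*>0$ on $D\cap A$. Since $f$ has a continuous affine minorant, $\Phi(\cdot,0)^c(x^*,y^*,\alpha)$ is finite for some $x^*$. Proposition 2.1(i) then supplies $v^*$ satisfying (3).

Conversely, assume the splitting property and let $(x^*,y^*,\alpha)\in W$. If $\Phi(\cdot,0)^c$ is $+\infty$ at this point, equality in Proposition 2.1(i) is automatic. Otherwise $\alpha-y^*>0$ on $D\cap A$. Choosing $v^*$ from (3) and $u^*$ from Proposition 2.1(ii) gives equality. □

Note that $(C4_F)$ holds for every open convex set $A$ meeting $D$.

**Theorem 5.2.** *For a proper e-convex function $f$ on a Fréchet space, the following are equivalent:*

*(i) $(C5_F)$ holds for every open halfspace $A$ meeting $\operatorname{dom}f$.*

*(ii) $\operatorname{dom}f$ has (EP).*

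*(iii) $(C4_F)$ implies $(C5_F)$ for every set $A=U\cap P$ meeting $\operatorname{dom}f$, where $U$ is open and convex and $P$ is a polyhedron.*

**Proof.** (i)⇒(ii). Let $\ell,h,F$ be as in Definition 3.1. We may assume that $h$ takes a negative value on $D$. Then $A=\{h<0\}$ is an open halfspace meeting $D$, and $\ell>0$ on $D\cap A$. By Lemma 5.1, $\ell$ has a splitting $\ell_1+\ell_2$.

Since $\ell_2\ge0$ on $A$, we have $\ell_2=c-\mu h$ with $c,\mu\ge0$. Thus $\ell_1=\ell+\mu h-c\ge0$ on $D$. If $\mu=0$, evaluation on $F$ gives $c=0$, and neither inequality in the splitting is strict. So $\mu>0$, and $h+\ell/\mu\ge0$ on $D$.

(ii)⇒(iii). We check the criterion of Lemma 5.1. Put $D'=D\cap P$, which has (EP) by Lemma 3.3, and let $\ell>0$ on $D'\cap U$. If $\ell>0$ on all of $D'$, then $\ell$ splits by Lemma 3.3.

Otherwise $D'\cap\{\ell\le0\}$ is a nonempty convex set disjoint from $U$. Choose $h\in\operatorname{Aff}(X)$ that is nonnegative on this set and negative on $U$. Lemma 3.2(iii) gives $\kappa\ge0$ with $h+\kappa\ell\ge0$ on $D'$, and $\kappa>0$ because $D'$ meets $U$. By Lemma 3.3, $h+\kappa\ell=\ell_1+\ell_2$ with $\ell_1\ge0$ on $D$ and $\ell_2\ge0$ on $P$. Then
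$$\ell=\ell_1/\kappa+(\ell_2-h)/\kappa$$
is a splitting, since $\ell_2-h>0$ on $A$.

(iii)⇒(i). Take $P=X$. □

**Remark 5.3.** Every interval of $\mathbb R$ has (EP) and is of the form $U\cap P$. Hence $(C4_F)$ always implies $(C5_F)$ when $X=\mathbb R$. In particular, the pair $f=\delta_{]1,+\infty[}$, $A=[0,+\infty[$ of [5, Example 6.7] is not a counterexample. For the data $(y^*,\alpha)=(-1,-1)$ considered there, the multiplier $v^*=-1$ does satisfy (3). The next example shows that dimension two suffices.

**Example 5.4.** Let $D$ be the closed unit disc, $f=\delta_D$ and $A=\{x_1<0\}$. Take $\ell=1-x_2$ and $h=x_1$. For every $\kappa$, the function $h+\kappa\ell$ is negative at $(-\sin s,\cos s)$ for small $s>0$. The proof of (i)⇒(ii) shows that $(f,A)$ is a counterexample.

## 6. Comparison of the regularity conditions

**Theorem 6.1.** *For a Banach space $X$, the following are equivalent:*

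*(i) $X$ contains no isomorphic copy of $c_0$.*

*(ii) For every proper e-convex function on $X$ whose domain is closed, bounded and not polygonal, there is an open halfspace for which $(C4_F)$ holds and $(C5_F)$ fails.*

*In any Banach space, no such halfspace exists for a function with polygonal domain.*

**Proof.** Under (i), Theorem 4.6 shows that a closed, bounded, nonpolygonal domain fails (EP). Theorem 5.2 then provides the halfspace.

If $X$ contains $c_0$, let $D$ be the image of the closed unit ball of $c_0$ under an isomorphic embedding. It is closed and bounded, and it has (EP) by Proposition 3.5. It is not polygonal, because an extension of the functional $\sum_n2^{-n}x_n$ maps it onto an open interval. By Theorem 5.2, $f=\delta_D$ violates (ii).

The last assertion follows from Proposition 3.4 and Theorem 5.2. □

**Theorem 6.2.** *Let $X$ be a Banach space.*

*(i) Suppose that $X$ is not isomorphically polyhedral. Then, for every proper e-convex function whose domain is closed, bounded and has nonempty interior, there is an open halfspace for which $(C4_F)$ holds and $(C5_F)$ fails.*

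*(ii) Suppose that $X$ is separable and isomorphically polyhedral. Then there is a closed bounded convex set $D$ with nonempty interior such that every proper e-convex function with domain $D$ satisfies statements (i) and (iii) of Theorem 5.2.*

**Proof.** Part (i) follows from Theorems 4.5 and 5.2.

For (ii) we use a standard rescaling from polyhedral renorming theory (cf. [4, 13]). Take an equivalent polyhedral norm and functionals $g_n$ as in Theorem 2.2(iv), and put
$$D=\{x\mid(1+1/n)\,g_n(x)\le1,\ n\ge1\}.$$
This closed convex set contains the ball of radius $1/2$. If $x\in D$, choosing $n$ with $g_n(x)=\|x\|$ gives $\|x\|<1$. Hence $D$ is bounded, and
$$\limsup_n\,(1+1/n)\,g_n(x)\le\|x\|<1.$$
By Proposition 3.5, $D$ has (EP), and Theorem 5.2 applies. □

By Theorem 2.2(iv), part (i) covers every space having an infinite dimensional closed subspace without $c_0$. Examples are $C[0,1]$ and the spaces $\ell_p$ and $L_p[0,1]$ for $1\le p\le\infty$. Strong duality holds in all the resulting counterexamples, because $(C4_F)$ does. We do not know whether part (ii) extends to nonseparable spaces.

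The remaining examples show the role of the hypotheses.

**Example 6.3.** *Interior points are needed in Theorem 6.2(i).* In any infinite dimensional Banach space, take a linearly independent sequence $e_n\to0$ and the compact set $D=\operatorname{cl}\operatorname{conv}\{\pm e_n\}$. We follow Klee's argument for the polyhedrality of $c_0$ [18]. Given a continuous linear map $T:X\to\mathbb R^2$, finitely many of the vectors $Te_n$ span all of them. Their symmetric convex hull is a neighbourhood of $0$ in that span, so it contains all but finitely many $\pm Te_n$. Thus $T(D)$ is a polygon, and $D$ is an infinite dimensional polygonal set.

Closedness and boundedness are also needed, in both theorems. An open ball and the whole space have no proper faces, so they have (EP).

**Example 6.4.** *Local polyhedrality does not imply (EP).* In $\mathbb R\times c_0$, let
$$D=\{(t,z)\mid0\le t\le1,\ \|z\|_\infty\le2,\ z_n\le1+4^nt\text{ for all }n\ge1\}.$$
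This set is closed and bounded, and has interior points. On a small neighbourhood of any point we have $|z_n|<1$ for all large $n$, so the constraints involving these coordinates follow from $t\ge0$. Hence $D$ is locally polyhedral.

Take $\ell=t$ and $h=1-\sum_k2^{-k}z_k$, so that $h\ge0$ on $D\cap\{\ell=0\}$. For $N\ge n$, the point with $t=4^{-n}$ and $z=e_n+\sum_{k\le N}e_k$ belongs to $D$, where the $e_k$ are the unit vectors. At this point
$$h+\kappa\ell=2^{-N}-2^{-n}+\kappa4^{-n},$$
which is negative if $2^n>\kappa$ and $N$ is large.

**Example 6.5.** *Theorem 6.1 does not extend to Fréchet spaces.* Peck [20] proved that the product of a sequence of nonreflexive Banach spaces contains a nonempty closed bounded convex set without support points. Take such a set $D$ in $(\ell_1)^{\mathbb N}$. This space is weakly sequentially complete, so it contains no copy of $c_0$. The set $D$ has no proper faces, so it has (EP). It is not polygonal, since every functional attains its supremum on a polygonal set.

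**Example 6.6.** *In Theorem 5.2(iii), the polyhedron cannot be replaced by a convex quadratic constraint.* In $\mathbb R^3$, let $f=\delta_D$, with
$$D=[-1,1]\times[0,1]\times\{0\},\qquad A=\{x\mid x_1>0,\ x_2\ge(x_1-x_3)^2\}.$$
The point $(1/2,1/2,0)$ lies in $D\cap\operatorname{int}A$, so $(C4_F)$ holds. The function $\ell=x_2$ is positive on $D\cap A$.

Suppose that $\ell=\ell_1+\ell_2$ is a splitting. Since $0\in D\cap\operatorname{cl}A$, both summands vanish at $0$. The strict inequality must therefore be $\ell_2>0$ on $A$. Since $\ell_1(\pm1,0,0)\ge0$, the function $\ell_1$ does not involve $x_1$, and hence $\ell_2=bx_2+cx_3$. The point $(1,0,1)\in A$ gives $c>0$. But then $\ell_2$ is negative at $(t,4t^2,-t)\in A$ for small $t>0$. So $(C5_F)$ fails, although $D$ is a polytope.
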